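# Derandomized dimensionality reduction to the optimal dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For $m$ vectors in $\mathbb R^d$ and $0<\epsilon\le1$, the known derandomizations of the Johnson-Lindenstrauss lemma preserve all squared lengths up to a factor $1\pm\epsilon$ using $O(\epsilon^{-2}\log m)$ dimensions. A recent randomized construction of Jain shows that this is not optimal when $\epsilon$ is small. We give a deterministic algorithm that computes a linear map into
$$O\big(\min\{d,\ \sqrt m,\ \epsilon^{-2}\log(2+\epsilon^4m)\}\big)$$
dimensions with $dm(\log (2dm)+1/\epsilon)^{O(1)}$ arithmetic operations. For the distances among $n$ points it attains the optimal dimension conjectured by Larsen and Nelson. The algorithm also accepts a separate error tolerance for each vector. When a fraction $F$ of the vectors may be distorted, we determine the best worst-case dimension of a linear map up to a constant factor, for all $m$ and $d$, $\epsilon\le1/5$ and $F\le1/250$, and attain it deterministically.

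## 1 Introduction

Say that a linear map $A$ *preserves $v$ up to $\epsilon$* if $\big||Av|^2-|v|^2\big|\le\epsilon|v|^2$. By the *Johnson-Lindenstrauss lemma (JL lemma)* [JL84], a random map into $O(\epsilon^{-2}\log m)$ dimensions is likely to preserve any $m$ given vectors up to $\epsilon$. Engebretsen, Indyk and O'Donnell [EIO02] showed how to find such a map without randomness. Their algorithm takes time $dm(\log(2dm)+1/\epsilon)^{O(1)}$ and uses $O(\epsilon^{-2}\log(1/F))$ dimensions to preserve all but a fraction $F$ of the vectors.

That algorithm and its successors imitate a random matrix chosen independently of the data, and they inherit its dimension. Larsen and Nelson [LN17] conjectured that the right dimension for the distances among $n$ points is the smaller quantity $\Theta(\min\{d,n,\epsilon^{-2}\log(2+\epsilon^2n)\})$. The lower bound is in [LN17, AK17]. Jain [Jai26] recently proved the upper bound by running a Brownian motion on symmetric matrices. To our knowledge, no deterministic polynomial-time algorithm was known to reach this dimension.

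We give such an algorithm, within the time bound of [EIO02]. For $0<\epsilon\le1$ and $0\le F\le1/2$, it preserves all but a fraction $F$ of the vectors in $k=O(k^*)$ dimensions, where
$$k^*=\min\Big\{d,\ \sqrt m,\ \epsilon^{-2}\ln\big(2+\min\{1/F,\ \epsilon^4m\}\big)\Big\}\tag{1}$$
and $1/0=\infty$ (Theorem 2). The new case is $F=0$. There the time is $\tilde O(dmk^{2\omega-3})$, where $\omega$ is an exponent for matrix multiplication; for example, it is $\tilde O(dmk^{1.76})$. We also show that linear maps need $\Omega(k^*)$ dimensions in the worst case whenever $\epsilon\le1/5$ and $F\le1/250$ (Theorem 3).

Counting exact rank reduction [Bar95, Pat98], the dimension previously reachable without randomness for $F=0$ was $O(\min\{d,\sqrt m,\epsilon^{-2}\log m\})$. Our bound is smaller by a factor of order $\log m/\log\log m$ when $\epsilon^4m=\log^2m$ and $d\ge\sqrt m$. For $m\ge\epsilon^{-5}$ the old bound was already optimal.

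The upper bound comes from a more general statement (Theorem 1). Give each vector $v_i$ its own tolerance $\epsilon_i\in[0,1]$. The union bound for a random map with $k$ rows requires $\sum_ie^{-c\epsilon_i^2k}$ to be below a constant. Our algorithm needs only
$$\sum_{i=1}^m e^{-c\epsilon_i^2k}\le ck^2,\tag{2}$$
for an absolute constant $c>0$. It meets every tolerance up to an additive $\zeta>0$, at a cost polylogarithmic in $1/\zeta$. The same holds for rank reduction in semidefinite programs with positive semidefinite constraint matrices.

### 1.1 Our techniques

From [Jai26] we take the overall plan. The dimension is halved repeatedly, and each halving is a walk in the style of Lovett and Meka [LM15] with about $d^2$ degrees of freedom. A length that is about to become too distorted is frozen at the price of one linear constraint.

Our walk is a different one, designed to finish in polylogarithmically many steps that can each be derandomized. Its state is a matrix $A$ with $d/4$ rows and a positive semidefinite *remainder* $R$, and the current squared length of $v$ is $|Av|^2+v^TRv$. A step adds a matrix $\Delta$ to $A$ and subtracts $\Delta^T\Delta$ from $R$. The quadratic terms cancel, so every squared length changes linearly in $\Delta$, while $R$ shrinks. We damp the step in directions where $R$ is small, so the walk never has to stop at the boundary of the semidefinite cone. We measure progress by the trace plus a small multiple of the log-determinant; the latter is a familiar surrogate for rank [FHB03].

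The errors are controlled by discounted exponential weights, as in Levy, Ramadas and Rothvoss [LRR17]. Progress and error together amount to one quadratic inequality in a matrix of signs. We satisfy it by conditional expectations, and add a matrix pessimistic estimator [WX08, Tro12] to keep the step small. Working on blocks of coordinates, in the merge-and-reduce manner of [CM96], makes the time nearly linear in $d$.

### 1.2 Previous work

Other derandomizations of the JL lemma are due to Sivakumar [Siv02], Bhargava and Kosaraju [BK05], and Dadush, Guzmán and Olver [DGO18]. The last computes a sparse matrix with $O(\epsilon^{-2}\log m)$ rows in time $O(z\epsilon^{-1}\log m)$ when the input has $z=\Omega(d^2)$ nonzero entries. It is faster than our algorithm, and Section 4.1 explains how to combine the two.

The closest work is [Jai26]. Its halving theorem applies to arbitrary vectors, so the *existence* of our map for $F=0$ and equal tolerances follows from the argument given there. Jain also remarks that his walk can be discretized into an efficient randomized procedure.

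Condition (2) is the analogue for rank reduction of the partial coloring condition in [LM15]. Deterministic partial coloring of the cube was achieved in [BS13, LRR17]. For semidefinite programs, So, Ye and Zhang [SYZ08] gave a randomized approximate rank reduction of the JL type.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. Fix a constant $\omega>2$ such that $n\times n$ matrices can be multiplied with $O(n^\omega)$ operations; $\omega=2.38$ will do [CW90].

Time means the number of additions, subtractions, multiplications, divisions and comparisons. Appendix B shows that on rational inputs our algorithm also takes polynomial time on a Turing machine. The notation $\tilde O$ hides factors polylogarithmic in $d$, $m$ and the inverse of the relevant accuracy parameter ($\gamma$, $\zeta$ or $\epsilon$).

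The main theorem of [EIO02], after rescaling, gives the following. We use it only when $1/F<\epsilon^4m$.

**Lemma 1** ([EIO02]). *Let $v_1,\dots,v_m\in\mathbb R^d$, $\epsilon\in(0,1]$ and $F\in[1/m,1/2]$. A matrix with $O(\epsilon^{-2}\log(1/F))$ rows that preserves at least $(1-F)m$ of the vectors up to $\epsilon$ can be computed deterministically in time $dm(\log(2dm)+1/\epsilon)^{O(1)}$.*

Each step of our walk is chosen with the next lemma, which is proved in Appendix A. Expectations are over uniform $\sigma\in\{\pm1\}^{r\times d}$.

**Lemma 2.** *Let $r\le d$, let $\Pi$ be an orthogonal projection on the space $\mathbb R^{r\times d}$, and let $Z_1,\dots,Z_m\in\mathbb R^{r\times d}$ have $\|Z_i\|_F\le3$. Let $q$ be a polynomial of degree at most two, given by its coefficients, that is nonnegative on $\{\pm1\}^{r\times d}$ and has $\mathbb Eq\le5$. Let $\gamma\in(0,1]$ and $L=\ln(48(m+d)/\gamma)$. In deterministic time $\tilde O((m+d^2)d^{2\omega-2})$ one can find $\sigma\in\{\pm1\}^{r\times d}$ such that, with $G=\Pi\sigma$,*
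$$q(\sigma)\le\mathbb Eq+\gamma,\qquad\|G\|\le2L\sqrt d,\qquad|\langle Z_i,G\rangle|\le3L\quad\text{for all }i.$$

## 3 Deterministic reduction to the optimal dimension

Most of this section concerns a single halving of the dimension. We treat general positive semidefinite matrices $M_i$; a vector $v_i$ corresponds to $M_i=v_iv_i^T$. Put $C=2^{18}$ and $c=2^{-44}$. These constants have not been optimized.

**Lemma 3.** *Let $d\ge16$ be a power of two, let $M_1,\dots,M_m\succeq0$ be $d\times d$ matrices, and let $\zeta\in(0,1]$. Let $p_1,\dots,p_m$ be integers with*
$$0\le p_i\le\lceil\log_2m\rceil,\qquad C\sqrt{p_i/d}\le\tfrac12,\qquad\sum_i2^{-p_i}\le2^{-12}d^2.$$
*In deterministic time $\tilde O((m+d^2)d^{2\omega-2})$ one can compute $B\in\mathbb R^{(d/2)\times d}$ such that*
$$\big|\operatorname{tr}(BM_iB^T)-\operatorname{tr}M_i\big|\le\big(C\sqrt{p_i/d}+\zeta\big)\operatorname{tr}M_i\quad\text{for all }i.$$

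*Proof.* Replace any zero $M_i$ by $I$, and scale so that $\operatorname{tr}M_i=1$ for all $i$.

**Step 1: the parameters.** Let
$$\theta=\Big(\frac{\zeta}{4d}\Big)^2,\qquad\Lambda=\lceil\log_2(m/\theta)\rceil,\qquad\tau=\frac1\Lambda,\qquad\lambda_i=\big\lceil\sqrt{p_id}\,\big\rceil.$$
Then $p_i\le\Lambda$, $\tau\ln(1/\theta)\le1$ and $\lambda_i\le2\sqrt{p_id}$.

For a small absolute constant $a\in(0,1)$, let $\eta$ be the largest power of two for which $h:=\eta^2d$ is at most $a/\Lambda^3$. Set $\gamma=2^{-11}h$ and $\rho=2^{-16}\theta h$. The number $L$ of Lemma 2 is then $O(\Lambda+\log(1/a))$, so we can fix $a$ such that
$$36hL^2\Lambda\le1.\tag{3}$$

**Step 2: the walk.** The state consists of a matrix $A\in\mathbb R^{(d/4)\times d}$, a symmetric matrix $R\in\mathbb R^{d\times d}$, and positive weights $w_i^+,w_i^-$. Initially $A=0$, $R=I$ and $w_i^\pm=2^{-p_i}$. Write
$$\Phi=\sum_i(w_i^++w_i^-),\qquad S=\{i:w_i^++w_i^-\ge1\}.$$
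We call the indices in $S$ *frozen*. As long as
$$\operatorname{tr}\big(R(R+\theta I)^{-1}\big)>d/16,\tag{4}$$
the algorithm performs the following round.

1. Let $K=R(R+\tau I)^{-1}$ and $J=I+\tau(R+\theta I)^{-1}$. Find a $d\times d$ matrix $H$ with $K/4\preceq H^TH\preceq K$, and put $W=HJH^T$.

2. Let $Z_i=2AM_iH^T$. Let $\Pi$ be the orthogonal projection onto the space of $(d/4)\times d$ matrices orthogonal to all $Z_i$ with $i\in S$.

3. For a sign matrix $\sigma$ define $G=\Pi\sigma$, $\Delta=\eta GH$ and $\xi_i=\eta\langle Z_i,G\rangle$. The new weights of an index $i\notin S$ are
$$w_i^\pm\cdot\frac{1\pm\lambda_i\xi_i+\lambda_i^2\xi_i^2}{1+8\lambda_i^2\eta^2}.$$
Frozen indices keep their weights, and hence stay frozen. Let $\Phi'(\sigma)$ be the sum of all new weights.

4. Choose $\sigma$ by applying Lemma 2 to
$$q(\sigma)=\frac h4-\frac{\eta^2}{d}\langle G,GW\rangle+\frac{2^{11}}{d^2}\Phi'(\sigma).$$

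5. Adopt the new weights. Put $A'=A+\Delta$ and $R'=R-\Delta^T\Delta$. Replace $(A,R)$ by a rounded pair $(\tilde A,\tilde R)$ with
$$\|\tilde A-A'\|\le\rho,\qquad R'+\rho I\preceq\tilde R\preceq R'+2\rho I.$$

The rounding is there to keep the numbers short.

**Step 3: the invariants.** Let $f_i=\langle M_i,A^TA+R\rangle-1$ be the current error of index $i$, and let $g_i$ be the sum of the values of $\xi_i$ over the rounds so far. Define
$$\Psi(R)=\operatorname{tr}R+\tau\ln\det(R+\theta I),\qquad P=\frac{\Psi(R)}d+\frac{2^{11}\Phi}{d^2}.$$
We claim that after $t$ rounds:

- (a) $\rho I\preceq R\preceq(1+2t\rho)I$;
- (b) $P\le3-2^{-10}th$;
- (c) $|g_i|\le C\sqrt{p_i/d}$ for all $i$;
- (d) $|f_i-g_i|\le6t\rho$ for all $i$.

These hold for $t=0$, because $\Psi(I)\le2d$ and $\Phi\le2^{-11}d^2$.

Suppose they hold after $t$ rounds. By (a), $\Psi(R)\ge\tau d\ln\theta\ge-d$. So (b) gives
$$th\le2^{12},\qquad|S|\le\Phi\le2^{-9}d^2.\tag{5}$$
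Hence $6t\rho\le\theta$, $R\preceq2I$ and $|f_i|\le1/2+\theta\le1$. Assume now that (4) holds, so that another round is performed.

*Lemma 2 applies.* Since $R\succeq0$, we have $\|AM_i^{1/2}\|_F^2\le1+f_i\le2$. Also $\|M_i^{1/2}H^T\|\le1$, so $\|Z_i\|_F^2\le8$. It follows that $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2=\eta^2\|\Pi Z_i\|_F^2\le8\eta^2$. Therefore $\mathbb E\Phi'\le\Phi$.

The matrices $J$ and $K$ commute. An eigenvalue $x$ of $R$ gives the eigenvalue
$$\frac{x(x+\theta+\tau)}{(x+\tau)(x+\theta)}\in\Big[\frac x{x+\theta},\,1\Big]$$
of $JK$. The matrix $W$ has the same spectrum as $J^{1/2}H^THJ^{1/2}$, which lies between $JK/4$ and $JK$. Thus $0\preceq W\preceq I$, and $\operatorname{tr}W\ge d/64$ by (4).

The operator $\mathcal W:X\mapsto XW$ on $\mathbb R^{(d/4)\times d}$ satisfies $0\preceq\mathcal W\preceq I$ and has trace $(d/4)\operatorname{tr}W$. The projection $I-\Pi$ has rank at most $|S|$. By (5),
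$$\mathbb E\langle G,GW\rangle=\operatorname{tr}(\Pi\mathcal W)\ge2^{-8}d^2-|S|\ge2^{-9}d^2.$$
Consequently
$$\mathbb Eq\le h/4-2^{-9}h+2^{11}\Phi/d^2\le5.\tag{6}$$
For every sign matrix, $\Phi'>0$ and $\langle G,GW\rangle\le\|G\|_F^2\le d^2/4$, so $q\ge0$. All the hypotheses of Lemma 2 are met. Together with (3), its conclusion gives
$$\eta^2\|G\|^2\le4hL^2\le\tau,\qquad|\lambda_i\xi_i|\le6L\sqrt{p_ih}\le1.\tag{7}$$

*Invariant (a).* By (7), $\Delta^T\Delta\preceq\tau H^TH\preceq\tau K\preceq R$. So $0\preceq R'\preceq R$, and (a) holds for $\tilde R$.

*Invariant (b).* The function $\Psi$ is concave on positive semidefinite matrices, and its gradient at $R$ is $J\succeq0$. Hence
$$\Psi(\tilde R)-\Psi(R)\le\langle J,\tilde R-R\rangle\le-\eta^2\langle G,GW\rangle+2\rho\operatorname{tr}J.$$
The last term is at most $4\rho d/\theta=2^{-14}hd$. Using $q(\sigma)\le\mathbb Eq+\gamma$ and (6), the change in $P$ is at most
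$$q(\sigma)-\frac h4-\frac{2^{11}\Phi}{d^2}+2^{-14}h\le(-2^{-9}+2^{-11}+2^{-14})h\le-2^{-10}h.$$

*Invariant (c).* If $i$ is frozen, then $\xi_i=0$. Otherwise $i$ has never been frozen, and in particular $p_i\ge1$. We have $1+x+x^2\ge e^x$ for $|x|\le1$, and (7) held in all earlier rounds. So at the start of this round
$$1>w_i^\pm\ge2^{-p_i}\exp\big(\pm\lambda_ig_i-8t\lambda_i^2\eta^2\big).$$
By (5), $8t\lambda_i^2\eta^2\le32p_ith\le2^{17}p_i$. Thus $\lambda_i|g_i|\le(2^{17}+1)p_i$, and (7) gives $\lambda_i|g_i+\xi_i|\le Cp_i$. Dividing by $\lambda_i\ge\sqrt{p_id}$ proves (c).

*Invariant (d).* We have the identity
$$A'^TA'+R'=A^TA+R+A^T\Delta+\Delta^TA.$$
So the error of the pair $(A',R')$ is exactly $f_i+2\operatorname{tr}(AM_i\Delta^T)=f_i+\xi_i$. By the bound just proved, this is at most $1/2+\theta\le1$. As $R'\succeq0$, we get $\|A'M_i^{1/2}\|_F\le\sqrt2$. Rounding changes this norm by at most $\rho$, and its square by at most $4\rho$. It changes $\langle M_i,R'\rangle$ by at most $2\rho$. This proves (d) and completes the induction.

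**Step 4: truncating the remainder.** By (5), the walk stops after $O(\Lambda^3)$ rounds. At that point $|f_i|\le C\sqrt{p_i/d}+\theta$ and (4) fails. Hence at most $d/8$ eigenvalues of $R$ are $\theta$ or larger.

Run $d/4$ steps of Cholesky factorization on $R$, always pivoting on the largest diagonal entry. This gives $R=Y^TY+R_*$, where $Y$ has $d/4$ rows and $R_*\succeq0$. The pivots are nonincreasing, and the last one bounds every diagonal entry of $R_*$.

The product of the pivots is a principal minor of $R$ of order $d/4$. By interlacing, it is at most the product of the $d/4$ largest eigenvalues, which is at most $(2\theta)^{d/8}$. So the last pivot is at most $\sqrt{2\theta}$, and
$$0\le\langle M_i,R_*\rangle\le\operatorname{tr}R_*\le d\sqrt{2\theta}\le\zeta/2.$$

Compute $\tilde Y$ with $\|\tilde Y-Y\|\le\theta$. Since $\|Y\|\le\sqrt2$, this changes $\langle M_i,Y^TY\rangle$ by at most $4\theta$. Let $B$ consist of the rows of $A$ and of $\tilde Y$. Then
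$$|\operatorname{tr}(BM_iB^T)-1|\le C\sqrt{p_i/d}+5\theta+\zeta/2\le C\sqrt{p_i/d}+\zeta.$$
Appendix B checks that each round, and this last step, take time $\tilde O((m+d^2)d^{2\omega-2})$. $\square$

Repeated halving now gives the general form of our result.

**Theorem 1.** *Let $v_1,\dots,v_m\in\mathbb R^d$, $\epsilon_1,\dots,\epsilon_m\in[0,1]$ and $\zeta\in(0,1]$. Let $k$ be a positive integer with $\sum_ie^{-c\epsilon_i^2k}\le ck^2$. In deterministic time $\tilde O(dmk^{2\omega-3})$ one can compute a matrix with at most $k$ rows that preserves each $v_i$ up to $\epsilon_i+\zeta$.*

*Proof.* The hypothesis always holds for $k=\lceil\sqrt{m/c}\,\rceil$, so we may assume that $k$ is no larger. Thus $k^2=O(m)$. The hypothesis also implies $e^{-ck}\le ck^2$. Considering the cases $ck\le1$ and $ck>1$, we get $3ck^2\ge1$.

Let $k'$ be the power of two in $(k/2,k]$; then $k'\ge16$. Set
$$p_i=\min\big\{\lfloor\epsilon_i^2k'/(8C)^2\rfloor,\ \lceil\log_2m\rceil\big\}.$$
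We have $C\sqrt{p_i/k'}\le\epsilon_i/8$ and $2^{-p_i}\le2e^{-c\epsilon_i^2k}+1/m$. Hence
$$\sum_i2^{-p_i}\le2ck^2+1\le5ck^2\le2^{-12}k'^2.$$
So Lemma 3 applies with these $p_i$ in every dimension that is a power of two and at least $k'$.

If $d\le k'$, output the identity. Otherwise pad with zeros so that $d=2^\ell k'$, and let $b$ be the least power of two with $b\ge\ell^2k'$. For $j=\ell,\dots,1$ we pass from dimension $2^jk'$ to $2^{j-1}k'$ as follows. Split the coordinates into blocks of size $b_j=\min\{2^jk',b\}$. Halve each block by Lemma 3, with accuracy $\zeta/(2\ell)$ and $M_i=u_iu_i^T$, where $u_i$ is the restriction to the block of the current image of $v_i$.

Squared lengths add over blocks, so level $j$ preserves the $i$th vector up to $C\sqrt{p_i/b_j}+\zeta/(2\ell)$. Moreover,
$$\sum_{j=1}^{\ell}b_j^{-1/2}\le k'^{-1/2}\sum_{j\ge1}2^{-j/2}+\ell b^{-1/2}\le4k'^{-1/2}.$$
The relative errors therefore sum to at most $s=(\epsilon_i+\zeta)/2\le1$. Altogether $|v_i|^2$ is multiplied by a factor in $[1-s,e^s]\subseteq[1-2s,1+2s]$, as required.

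Level $j$ makes $2^jk'/b_j$ calls to Lemma 3. Since $b_j=\tilde O(k)$ and $k^2=O(m)$, they cost $\tilde O(2^jk'\cdot mk^{2\omega-3})$ in total. The sum over $j$ is $\tilde O(dmk^{2\omega-3})$. Applying the block-diagonal maps to the vectors and multiplying them together from the left costs $\tilde O(dmk)$. $\square$

Taking equal tolerances gives the improvement of the theorem of [EIO02].

**Theorem 2.** *Let $v_1,\dots,v_m\in\mathbb R^d$, $\epsilon\in(0,1]$ and $F\in[0,1/2]$. In deterministic time $dm(\log(2dm)+1/\epsilon)^{O(1)}$ one can compute a linear map $A:\mathbb R^d\to\mathbb R^k$ with*
$$k=O\Big(\min\Big\{d,\ \sqrt m,\ \epsilon^{-2}\log\big(2+\min\{1/F,\epsilon^4m\}\big)\Big\}\Big)$$
*that preserves at least $(1-F)m$ of the vectors up to $\epsilon$. For $F=0$ the time is $\tilde O(dmk^{2\omega-3})$.*

*Proof.* If $d$ attains the minimum in (1), use the identity. If the third term attains it and $1/F<\epsilon^4m$, use Lemma 1. In the remaining cases use Theorem 1 with $\epsilon_i=\zeta=\epsilon/2$, taking for $k$ the smaller of
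$$\big\lceil\sqrt{m/c}\,\big\rceil\qquad\text{and}\qquad\big\lceil(4/c)\,\epsilon^{-2}\ln(2+\epsilon^4m)\big\rceil.$$
The first value satisfies (2) trivially. For the second, the left side of (2) is at most $m/(2+\epsilon^4m)\le\epsilon^{-4}\le ck^2$. $\square$

This dimension cannot be lowered further. The proof is in Appendix C.

**Theorem 3.** *There is a constant $c'>0$ with the following property. For all $m,d\ge1$, $\epsilon\in(0,1/5]$ and $F\in[0,1/250]$, there are $m$ unit vectors in $\mathbb R^d$ such that every matrix preserving at least $(1-F)m$ of them up to $\epsilon$ has more than $c'k^*$ rows, with $k^*$ as in (1).*

## 4 Derandomized embeddings and rank reduction

### 4.1 Derandomization of the Larsen-Nelson bound

Apply Theorem 2 with $F=0$ to the $\binom n2$ differences of $n$ points. Since $2+\epsilon^4n^2\le(2+\epsilon^2n)^2$, we obtain the following.

**Corollary 1.** *Given $n$ points in $\mathbb R^d$ and $\epsilon\in(0,1]$, a linear map into*
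$$k=O\big(\min\{d,\ n,\ \epsilon^{-2}\log(2+\epsilon^2n)\}\big)$$
*dimensions that preserves all squared distances up to a factor $1\pm\epsilon$ can be computed in deterministic time $\tilde O(dn^2k^{2\omega-3})$. For $d\le n$ this is $\tilde O(n^{2\omega})$.*

For $\epsilon$ below a constant, the lower bounds of [LN17, AK17] show that this dimension is optimal even among nonlinear maps.

Our algorithm can also be run after a faster one, such as that of [DGO18]. Suppose the $m$ vectors have already been mapped into $O(\epsilon^{-2}\log m)$ dimensions with error $\epsilon/3$. If $m\ge\epsilon^{-5}$, then $\log m\le5\log(\epsilon^4m)$ and no further reduction is needed. Otherwise apply Theorem 2 to the images with error $\epsilon/3$. This costs only an additional $(2/\epsilon)^{O(1)}$ time, whatever the value of $d$.

### 4.2 Derandomization of semidefinite rank reduction

Lemma 3 was proved for matrices of any rank, so it also compresses solutions of semidefinite programs.

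**Corollary 2.** *Let $X=V^TV$ with $V\in\mathbb R^{d\times n}$ given, and let $Q_1,\dots,Q_m\succeq0$ be $n\times n$ matrices. Let $\epsilon_i$, $\zeta$ and $k$ be as in Theorem 1. In deterministic time polynomial in $n$, $d$, $m$ and $\log(1/\zeta)$, one can compute $X'\succeq0$ of rank at most $k$ with*
$$|\langle Q_i,X'\rangle-\langle Q_i,X\rangle|\le(\epsilon_i+\zeta)\langle Q_i,X\rangle\quad\text{for all }i.$$

*Proof.* Follow the proof of Theorem 1 with $M_i=VQ_iV^T$ in place of $v_iv_i^T$. If $B$ is block diagonal, then $\operatorname{tr}(BM_iB^T)$ is a sum of contributions from the diagonal blocks of $M_i$, and these blocks are positive semidefinite. At each level we therefore give the diagonal blocks to Lemma 3 and then replace $M_i$ by $BM_iB^T$. For the resulting map $A$, let $X'=(AV)^T(AV)$. Then $\langle Q_i,X'\rangle=\operatorname{tr}(AVQ_iV^TA^T)$ and $\langle Q_i,X\rangle=\operatorname{tr}(VQ_iV^T)$. $\square$

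In particular, rank $O(\epsilon^{-2}\log(2+\epsilon^4m))$ can be reached deterministically with relative error $\epsilon$ in every constraint.

## A Proof of Lemma 2

Let $N=rd$, and let $E_1,\dots,E_N$ be the images under $\Pi$ of the standard basis of $\mathbb R^{r\times d}$. Then $G=\sum_j\sigma_jE_j$, and
$$\sum_j\langle Z,E_j\rangle^2=\|\Pi Z\|_F^2\le\|Z\|_F^2\quad\text{for every }Z.$$
Taking $Z=e_ly^T$ and summing over $l\le r$ gives $\sum_j|E_jy|^2\le r|y|^2$. Thus $\sum_jE_j^TE_j\preceq rI$. In the same way, $\sum_jE_jE_j^T\preceq dI$.

Let $X_j$ be the block-diagonal matrix of order $D=r+d+2m$ whose blocks are
$$\frac1{\lceil\sqrt d\,\rceil}\begin{pmatrix}0&E_j\\E_j^T&0\end{pmatrix}$$
and the $2m$ scalars $\pm\langle Z_i,E_j\rangle/3$. The bounds above show that $\sum_jX_j^2\preceq I$. Put $\kappa=\gamma/(4D)$ and define
$$T_t=\sum_{j\le t}\sigma_jX_j,\qquad U_t=\operatorname{tr}\exp\Big(T_t+\frac12\sum_{j>t}X_j^2\Big),\qquad\Gamma_t=\mathbb E[q\mid\sigma_1,\dots,\sigma_t]+\kappa U_t.$$
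Since $U_0\le De^{1/2}$, we have $\Gamma_0\le\mathbb Eq+\gamma/2$.

By Proposition 1 (Appendix D), the average of $\Gamma_{t+1}$ over the two values of $\sigma_{t+1}$ is at most $\Gamma_t$. We evaluate both candidates to within $\gamma/(4N)$ and keep the one with the smaller estimate. Each choice loses at most $\gamma/(2N)$, so
$$\Gamma_t\le\mathbb Eq+\gamma\le6\quad\text{for all }t\le N.$$
For $t=N$ this gives $q(\sigma)\le\mathbb Eq+\gamma$.

As $q\ge0$, we also have $U_t\le6/\kappa\le e^L$. So the largest eigenvalue of $T_t$ is at most $L$. The spectrum of $T_t$ is symmetric about zero, and hence $\|T_t\|\le L$. The blocks of $T_N$ now give $\|G\|\le2L\sqrt d$ and $|\langle Z_i,G\rangle|\le3L$.

It remains to bound the time. All the numbers $\langle Z_i,E_j\rangle$ come from one matrix product, at cost $O((m+N)N^{\omega-1})$. Every matrix that we exponentiate has norm at most $L+2$. So $O(L)$ terms of the Taylor series give its exponential to within $1/N$ in norm, and give $\kappa U_{t+1}$ to within $\gamma/(4N)$. By the block structure, this costs $\tilde O(m+d^\omega)$. The conditional expectation of a quadratic polynomial is updated in time $O(N)$. The $N$ choices therefore cost $\tilde O(N(m+d^\omega+N))$, which is within the stated bound. $\square$

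## B Implementation of Lemma 3

Here $N=d^2/4$.

**The factor $H$.** By invariant (a), $\rho I/2\preceq K\preceq I$. Symmetric Gaussian elimination writes $K=\sum_l\pi_ly_ly_l^T$ with pivots $\pi_l\in[\rho/2,1]$, in time $O(d^3)$. With $O(\Lambda)$ comparisons we find a power of two $s_l$ such that $\pi_l/4\le s_l^2\le\pi_l$. The rows of $H$ are the vectors $s_ly_l^T$.

**The projection and the polynomial.** The matrices $Z_i$ cost $O(md^\omega)$. By (5), $|S|\le N$. A maximal independent subset of $\{Z_i:i\in S\}$ can be found, and a matrix of order at most $N$ inverted, in time $O(N^\omega)$ [IMH82]. If that subset forms the rows of a matrix $Z$, then $\Pi=I-Z^T(ZZ^T)^{-1}Z$.

The linear part of $q$ is a weighted sum of the vectors $\Pi Z_i$. Its quadratic part is a weighted sum of their outer products plus a multiple of $\Pi\mathcal W\Pi$. Matrix multiplication gives all the coefficients in time $O((m+N)N^{\omega-1})$.

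**Rounding.** Round the entries of $A'$ and of $R'+\frac32\rho I$, the latter symmetrically, to the nearest multiples of a fixed power of two in $[\rho/(4d),\rho/(2d)]$. Each matrix moves by at most $\rho/2$ in norm, as item 5 of the round requires. Since $\Delta^T\Delta\preceq R\preceq2I$ in every round, all entries are $O(\Lambda^3)$ in absolute value. So each is rounded by $O(\Lambda)$ bisection steps.

The final Cholesky factorization takes $O(d^3)$ operations, apart from the square roots of the pivots. We approximate these by bisection and round $\tilde Y$ to $O(\Lambda)$ bits per entry.

Together with Lemma 2, this gives the time bound claimed in Lemma 3.

**Bit lengths.** Suppose the input is rational. At the start of every round, the entries of $A$ and $R$ have $O(\Lambda)$ bits. The quantities $H$, $W$, $Z_i$, $\Pi$ and $\xi_i$ are obtained from $A$, $R$, $S$, $\sigma$ and the input by a bounded number of matrix products and Gaussian eliminations. Their lengths are thus bounded by one polynomial, the same for all rounds.

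Each weight is a product of $O(\Lambda^3)$ numbers of polynomial length. Lemma 2 evaluates polynomials of logarithmic degree in matrices with entries of polynomial length. The output $B$ has $O(\Lambda)$ bits per entry, so the vectors keep polynomial length through the $\ell$ levels of Theorem 1. With ordinary matrix multiplication and exact Gaussian elimination, the algorithm of Theorem 1 therefore runs in polynomial time on a Turing machine.

## C Proof of Theorem 3

We use random vectors, as Larsen and Nelson do in [LN16]. The first step is a version of a lower bound of Kane, Meka and Nelson [KMN11], proved along their lines.

**Lemma 4.** *Let $A:\mathbb R^{4k}\to\mathbb R^k$ be linear and let $0<\epsilon\le1/5$. With probability at least $e^{-4\epsilon^2k}/27$, a uniformly random unit vector $v$ is not preserved up to $\epsilon$.*

*Proof.* Fix a subspace of dimension $2k$ containing the rows of $A$. Write the projection of $v$ on it as $\sqrt{(1+x)/2}\;u$, with $u$ a unit vector. Then $x$ is independent of $u$ and has density proportional to $(1-x^2)^{k-1}$ on $[-1,1]$. Also $|Av|^2=(1+x)|Au|^2/2$.

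Fix $u$. The vector cannot be preserved both for some $x>\epsilon$ and for some $x<-\epsilon$, since the ratio of the two values of $|Av|^2$ would exceed $(1+\epsilon)/(1-\epsilon)$. By symmetry, the failure probability is at least $\Pr[x>\epsilon]$.

The integral of $(1-x^2)^{k-1}$ over $[-1,1]$ is at most $e\int_{\mathbb R}e^{-kx^2}dx=e\sqrt{\pi/k}$. On the interval $[\epsilon,\epsilon+1/(2\sqrt k)]$ we have $x^2\le1/2$, and so
$$(1-x^2)^{k-1}\ge e^{-2kx^2}\ge e^{-4\epsilon^2k-1}.$$
Hence $\Pr[x>\epsilon]\ge e^{-4\epsilon^2k}/(2e^2\sqrt\pi)\ge e^{-4\epsilon^2k}/27$. $\square$

*Proof of Theorem 3.* Let $k=\lfloor c'k^*\rfloor$, where $c'\le1/16$ is a small constant. We find vectors for which no matrix with $k$ rows succeeds; matrices with fewer rows are covered by padding with zeros. This is trivial for $k=0$, so let $k\ge1$. Since $4k\le d$, we may work in $\mathbb R^{4k}$.

Put $p=e^{-4\epsilon^2k}/27$ and $y=\epsilon^4m$. By (1),
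$$1/p\le27\big(2+\min\{1/F,y\}\big)^{1/4}.$$
In particular $2F/p\le54(2F^4+F^3)^{1/4}<1$, because $F\le1/250$. Using (1) again,
$$\frac{k^2\ln(1/p)}p\le\frac{k^2}{p^2}\le27^2c'^2m\cdot\min\Big\{1,\frac{\ln^2(2+y)}y\Big\}\sqrt{2+y}=O(c'^2m).$$

For a matrix $A$, the unit vectors that are not preserved form the set $\{v:|\langle A^TA,vv^T\rangle-1|>\epsilon\}$. In terms of $vv^T$, this is a union of two halfspaces in dimension $16k^2$. The family of these sets therefore has VC dimension $O(k^2)$. By Lemma 4, each of them has measure at least $p$.

For small enough $c'$, Proposition 2 thus applies to $m$ random unit vectors. It gives $v_1,\dots,v_m$ such that every matrix with $k$ rows fails on at least $pm/2>Fm$ of them. $\square$

## D Two quoted propositions

**Proposition 1.** *For real symmetric matrices $T$ and $X$,*
$$\tfrac12\operatorname{tr}e^{T+X}+\tfrac12\operatorname{tr}e^{T-X}\le\operatorname{tr}e^{T+X^2/2}.$$

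*Proof.* By [Tro12, Corollary 3.3], a consequence of Lieb's concavity theorem, the left side is at most $\operatorname{tr}\exp(T+\log\cosh X)$. We have $\log\cosh X\preceq X^2/2$, and the trace exponential is monotone. $\square$

**Proposition 2** (a special case of [LLS01]). *There is a constant $C'$ with the following property. Consider a suitably measurable family of sets of VC dimension at most $\nu$, where $\nu\ge1$, in a probability space. Let $p\in(0,1/2]$ and $m\ge C'\nu\ln(1/p)/p$. With probability at least $1/2$, every set of the family that has measure at least $p$ contains at least $pm/2$ of $m$ independent random points.*

The measurability condition holds for semialgebraic families such as the one in Appendix C.
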